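\documentclass{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{A note on the number of matrix products needed to solve the $\top$-Stein equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the matrix products needed to solve $X=AX^\top B+C$ in exact arithmetic by methods that act on $C$ through linear combinations, transpositions, and multiplications by elements of the algebra generated by $A,B,A^\top,B^\top$. Krylov subspace methods, Smith-type iterations and Cayley--Hamilton formulas are of this kind. The first part of the note shows that such a method needs more than $\sqrt{2n/3}-3/2$ products to terminate on some well-conditioned $n\times n$ equations, even if its scalars and multipliers are supplied at no cost. The second part shows that $4\lceil\sqrt n\,\rceil+1$ products suffice for every uniquely solvable equation, and that the worst-case count falls to $\Theta(\log n)$ when arbitrary precomputed multipliers are admitted. The last part gives, for $\rho(AB^\top)<1$, an iteration that doubles its order with one inversion and one linear solve. Two operations per doubling is asymptotically optimal among formulas that have fixed scalars, operate linearly on $C$, and are defined at $A=B=0$.
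\end{abstract}

\section{Introduction}
The subject of this note is the cost of solving the $\top$-Stein equation
\begin{equation}\label{TS}
X=AX^\top B+C,\qquad A,B,C\in\mathbb{R}^{n\times n},
\end{equation}
by operations on whole matrices. Chiang~\cite{Chiang} characterizes the unique solvability of~\eqref{TS} and discusses two families of such methods. The conjugate gradient method terminates on every uniquely solvable equation; the standard bound is $n^2$ steps, of four products each. The Smith iteration~\cite{Smith} applies when the spectral radius $\rho(AB^\top)$ is less than one, and spends four products each time it doubles the number of correct terms. We ask how far these counts can be reduced.

For finite termination, shorter methods are known. Closed formulas based on the Cayley--Hamilton theorem, in the manner of Jameson~\cite{Jameson}, can be evaluated with $O(n)$ products; see Zhou, Lam and Duan~\cite{Zhou2011} for Eq.~\eqref{TS}. A rank argument shows that $\log_2 n$ products are necessary, and we know of no better lower bound in the literature. For doubling, Smith-type iterations are compared with one another in~\cite{Zhou2009}, and a palindromic doubling algorithm for the related $\top$-Sylvester equation appears in~\cite{LinChiang}. Equations with a transpose can also be reduced to Lyapunov equations~\cite{Oozawa}. There the squared Smith method and the sign iteration of Roberts~\cite{Roberts} both take three products or inversions per step; see the survey~\cite{Poloni}. Product counts for the Neumann series of a single matrix are studied in~\cite{Sao}.

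Our work has three parts. First, we prove that finite termination requires $\Omega(\sqrt n)$ products in the worst case, provided that the multipliers lie in the algebra generated by $A$, $B$ and their transposes. The scalars may depend on the data in any way. Every element of the algebra, including every resolvent, matrix function and spectral projector, is available at no cost. The order $\sqrt n$ is familiar from the work of Paterson and Stockmeyer~\cite{PS}, whose lower bound counts parameters. That count gives nothing here: our examples have $n$ parameters, and a single free multiplier already has $n$. The main point is that $m$ multipliers, despite their $mn$ parameters, can account for only $O(m^2)$ of the parameters of the equation.

Second, we show that the bound has the right order and that its hypothesis is needed. Every uniquely solvable equation, including the exceptional case in which $-1$ is an eigenvalue of $AB^\top$, can be solved with $O(\sqrt n)$ products. If multipliers from outside the algebra may be precomputed, then $O(\log n)$ products suffice.

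Finally, we construct a doubling iteration with only two operations per step, where a product, an inversion or a linear solve counts as one operation. We prove a matching lower bound for formulas with fixed scalars that operate linearly on $C$ and do not break down at $A=B=0$.

All results concern exact arithmetic. They are not lower bounds on scalar operations, and they do not apply to the Bartels--Stewart algorithm, which works with individual entries.

Section~2 defines the class of methods and reduces Eq.~\eqref{TS} to an equation with a skew-symmetric unknown. The lower bound is proved in Section~3, and the finite methods are constructed in Section~4. Section~5 treats doubling, and Section~6 concludes.

\section{Linear schemes for the matrix equation \eqref{TS}}
Throughout, $I$ is the identity matrix and $e$ is the vector of ones. A \emph{scheme with $m$ products} is a computation
\begin{equation}\label{scheme}
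Z_0=C,\qquad Y_l=\sum_{h=0}^{l-1}\bigl(\alpha_{lh}Z_h+\beta_{lh}Z_h^\top\bigr),\qquad Z_l=U_lY_l,
\end{equation}
which forms $Z_1,\dots,Z_m$ and returns $Y_{m+1}$. It has $(m+1)(m+2)$ complex \emph{scalars} $\alpha_{lh},\beta_{lh}$ and $m$ \emph{multipliers} $U_l\in\mathbb{C}^{n\times n}$. Since $YU=(U^\top Y^\top)^\top$, a multiplication from the right also counts as one product. In Sections~3 and~4 the scalars and multipliers may depend on the data, and the work of finding them is not counted.

Let $\mathfrak{A}$ be the complex algebra generated by $I,A,B,A^\top,B^\top$. It is closed under transposition, inversion and primary matrix functions. We call a scheme \emph{intrinsic} if all its multipliers belong to $\mathfrak{A}$. Any number of steps of the conjugate gradient method or of GMRES, started from zero, form an intrinsic scheme. So do the Smith-type iterations and the closed formulas mentioned above.

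To a scheme we attach polynomials in $p=(p_1,\dots,p_m)$ and $q=(q_1,\dots,q_m)$ by
\begin{equation}\label{phi}
\phi_0=1,\qquad \psi_l(p,q)=\sum_{h=0}^{l-1}\bigl(\alpha_{lh}\phi_h(p,q)+\beta_{lh}\phi_h(q,p)\bigr),\qquad \phi_l=p_l\psi_l,
\end{equation}
and we put $\Phi=\psi_{m+1}$.

\begin{Lemma}\label{kernel}
The polynomial $\Phi$ has degree at most one in each variable, and its coefficients lie in the field generated by the scalars. Suppose that $C=ee^\top$ and that all multipliers are diagonal, and let $p^{(i)}=((U_1)_{ii},\dots,(U_m)_{ii})$. Then the $(i,j)$ entry of the output is $\Phi(p^{(i)},p^{(j)})$.
\end{Lemma}
\textbf{Proof}. The polynomial $\psi_l$ involves only variables of index less than $l$, so the first assertion follows by induction. Comparing~\eqref{scheme} with~\eqref{phi} gives $(Y_l)_{ij}=\psi_l(p^{(i)},p^{(j)})$ and $(Z_l)_{ij}=\phi_l(p^{(i)},p^{(j)})$, again by induction. \eop

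Our algorithms share a common reduction. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M=AB^\top$, listed with multiplicity. By~\cite[Theorem~2.1]{Chiang}, Eq.~\eqref{TS} is uniquely solvable if and only if
\begin{equation}\label{solv}
\lambda_i\neq1\ \text{ for all } i,\qquad \lambda_i\lambda_j\neq1\ \text{ for all } i\neq j.
\end{equation}
Assume~\eqref{solv}, and set
\[
R=(I-M)^{-1}(I+M),\qquad D=(I-M)^{-1}AC^\top.
\]
The eigenvalues $r_i=(1+\lambda_i)/(1-\lambda_i)$ of $R$ satisfy
\begin{equation}\label{rsum}
r_i+r_j=\frac{2(1-\lambda_i\lambda_j)}{(1-\lambda_i)(1-\lambda_j)}\neq0\qquad(i\neq j).
\end{equation}
In particular, $0$ is at most a simple eigenvalue of $R$. Let $\Pi$ be its spectral projector, with $\Pi=0$ when $R$ is nonsingular.

\begin{Lemma}\label{reduce}
Let $X$ be the unique solution of Eq.~\eqref{TS}. Write $AX^\top=S+K$ with $S$ symmetric and $K$ skew-symmetric, and let $K'=K(I-\Pi)^\top$. Then
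\begin{gather}
D=S+RK,\qquad RK+KR^\top=D-D^\top,\label{lyap}\\
K=K'-(\Pi K')^\top,\qquad X=C+\bigl(D+(I-R)K\bigr)B.\label{recover}
\end{gather}
\end{Lemma}
\textbf{Proof}. With $W=AX^\top$ we have $X=WB+C$, and hence $W=MW^\top+AC^\top$. This reads $(I-M)S+(I+M)K=AC^\top$, that is, $D=S+RK$. Subtracting the transpose completes~\eqref{lyap}, and $W=D+(I-R)K$ gives the formula for $X$. Since $K$ is skew-symmetric and $\Pi$ has rank at most one, $\Pi K\Pi^\top=0$. Thus $\Pi K'=\Pi K$, and $K'-(\Pi K')^\top=K'+K\Pi^\top=K$. \eop

It takes one product to obtain $D$ from $C$, and three to obtain $X$ from $K'$. The four multipliers belong to $\mathfrak{A}$.

\section{A lower bound for finite methods}
We consider the equations given by
\begin{equation}\label{hard}
A=B=\diag(x_1,\dots,x_n),\qquad C=ee^\top,\qquad 0<x_i<\tfrac12 .
\end{equation}
The operator $X\mapsto X-AX^\top B$ has condition number at most $5/3$ in the Frobenius norm, and the solution has entries $X_{ij}=1/(1-x_ix_j)$. We shall use Cauchy's formula
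\begin{equation}\label{cauchy}
\det\Bigl[\frac1{1-\xi_a\eta_b}\Bigr]_{a,b=1}^{r}
=\frac{\prod_{a<b}(\xi_a-\xi_b)(\eta_a-\eta_b)}{\prod_{a,b}(1-\xi_a\eta_b)}.
\end{equation}

For a field $\mathbb{L}\subset\mathbb{C}$ and a tuple $z$ of complex numbers, $\td_{\mathbb{L}}(z)$ denotes the transcendence degree of $\mathbb{L}(z)$ over $\mathbb{L}$. The next lemma says that a polynomial can agree with $1/(1-xy)$ at a pair of points with transcendental $x$ and $y$ only if the two points are algebraically dependent.

\begin{Lemma}\label{dep}
Let $\mathbb{L}\subset\mathbb{C}$ be algebraically closed and let $\Phi\in\mathbb{L}[p,q]$. Let $z=(\xi,u)$ and $z'=(\eta,u')$ be points of $\mathbb{C}\times\mathbb{C}^m$ with $(1-\xi\eta)\Phi(u,u')=1$. If $\xi\notin\mathbb{L}$ and $\eta\notin\mathbb{L}$, then
\[
\td_{\mathbb{L}(z)}(z')\leq\td_{\mathbb{L}}(z')-1 .
\]
\end{Lemma}
\textbf{Proof}. For a tuple $w$, let $V(w)$ be the affine variety over $\mathbb{L}$ defined by the prime ideal of all polynomials over $\mathbb{L}$ that vanish at $w$. It is irreducible and has dimension $\td_{\mathbb{L}}(w)$.

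Suppose that the conclusion fails. Then $\td_{\mathbb{L}}(z,z')=\td_{\mathbb{L}}(z)+\td_{\mathbb{L}}(z')$. The product $V(z)\times V(z')$ is irreducible, because $\mathbb{L}$ is algebraically closed. It contains $V(z,z')$ and has the same dimension, so the two varieties coincide. Therefore
\begin{equation}\label{ident}
(1-xy)\Phi(p,q)=1\qquad\text{for all }(x,p)\in V(z),\ (y,q)\in V(z').
\end{equation}

The coordinate $x$ takes infinitely many values on $V(z)$. Otherwise a nonzero polynomial in $\mathbb{L}[x]$ would vanish on $V(z)$, hence at $\xi$ by the Nullstellensatz, and $\xi$ would lie in $\mathbb{L}$. The same holds for $y$ on $V(z')$.

Let $r$ exceed the number of monomials of $\Phi$. Choose $r$ points of $V(z)$ with distinct first coordinates, and likewise $r$ points of $V(z')$. The $r\times r$ matrix of values of $\Phi$ at these pairs is nonsingular by~\eqref{ident} and~\eqref{cauchy}. But each monomial contributes a matrix of rank at most one, so the rank is less than $r$. This is a contradiction. \eop

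The dependence holds for every pair of indices. Adjoining the data of one index therefore lowers the transcendence degree of all remaining indices at once.

\begin{Lemma}\label{count}
Let $x_1,\dots,x_n\in\mathbb{C}$ be algebraically independent over $\mathbb{Q}$. Let $\Phi(p,q)$ be a polynomial whose coefficients generate a field of transcendence degree at most $t$ over $\mathbb{Q}$. If there are points $p^{(1)},\dots,p^{(n)}\in\mathbb{C}^m$ such that
\[
(1-x_ix_j)\,\Phi(p^{(i)},p^{(j)})=1\qquad(1\leq i,j\leq n),
\]
then $n\leq t+\frac12(m+1)(m+2)$.
\end{Lemma}
\textbf{Proof}. Put $z_i=(x_i,p^{(i)})$. We construct algebraically closed fields $\mathbb{L}_0\subset\mathbb{L}_1\subset\cdots$ inside $\mathbb{C}$. Let $\mathbb{L}_0$ be the algebraic closure of the field generated by the coefficients of $\Phi$. If $\mathbb{L}_k$ contains every $x_i$, we stop. Otherwise we choose $i$ with $x_i\notin\mathbb{L}_k$, and let $\mathbb{L}_{k+1}$ be the algebraic closure of $\mathbb{L}_k(z_i)$. We claim that
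\begin{equation}\label{drop}
x_j\notin\mathbb{L}_k\quad\Longrightarrow\quad 1\leq\td_{\mathbb{L}_k}(z_j)\leq m+1-k .
\end{equation}
The left inequality is clear, and so is the right one for $k=0$. If $x_j\notin\mathbb{L}_{k+1}$, then neither $x_j$ nor the chosen $x_i$ belongs to $\mathbb{L}_k$. Lemma~\ref{dep} gives $\td_{\mathbb{L}_{k+1}}(z_j)\leq\td_{\mathbb{L}_k}(z_j)-1$, and~\eqref{drop} follows by induction.

By~\eqref{drop} the construction stops at some $k\leq m+1$. Applied to the chosen index, \eqref{drop} also shows that $\mathbb{L}_{k+1}$ has transcendence degree at most $m+1-k$ over $\mathbb{L}_k$. The last field thus has transcendence degree at most $t+(m+1)+m+\dots+1$ over $\mathbb{Q}$, and it contains $x_1,\dots,x_n$. \eop

\begin{Theorem}\label{lower}
Let the numbers $x_1,\dots,x_n$ in~\eqref{hard} be algebraically independent over $\mathbb{Q}$. If an intrinsic scheme with $m$ products returns the solution of Eq.~\eqref{TS}, then
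\[
n\leq\tfrac32(m+1)(m+2),\qquad\text{and hence}\qquad m>\sqrt{2n/3}-\tfrac32 .
\]
\end{Theorem}
\textbf{Proof}. The algebra $\mathfrak{A}$ consists of diagonal matrices. By Lemma~\ref{kernel}, the hypotheses of Lemma~\ref{count} hold with $t=(m+1)(m+2)$. For the second inequality, note that $(m+1)(m+2)<(m+\frac32)^2$. \eop

\begin{Remark}
Transcendental data are not essential. Fix $m$ with $\frac32(m+1)(m+2)<n$. The set of $x\in(0,\frac12)^n$ for which a scheme with $m$ diagonal multipliers returns the solution is semialgebraic, by the Tarski--Seidenberg theorem. It misses the dense set of algebraically independent tuples, so it lies in the zero set of a nonzero polynomial. The bound therefore holds for all $x$ outside a hypersurface, and in particular for a dense set of rational $x$.
\end{Remark}

A scheme never multiplies two matrices that have both been computed from $C$. This restriction can be removed for methods that must also accept a complex right-hand side. Here and in Section~5 we use
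\begin{equation}\label{nu}
\nu=\begin{bmatrix}1&\mathrm{i}\\ \mathrm{i}&-1\end{bmatrix},\qquad \nu^\top=\nu,\qquad \nu^2=0 .
\end{equation}

\begin{Corollary}\label{nonlinear}
With $x_1,\dots,x_n$ as in Theorem~\ref{lower}, consider the $2n\times2n$ data $A=B=\diag(x_1,\dots,x_n)\otimes I_2$ and $C=ee^\top\otimes\nu$. Suppose that the solution is obtained from $C$ and the elements of $\mathfrak{A}$ by linear combinations, transpositions, and $k$ products or inversions of arbitrary previously computed matrices. Then $k>\sqrt{n/6}-\frac34$.
\end{Corollary}
\textbf{Proof}. Write $(U,Z)$ for $U\otimes I_2+Z\otimes\nu$ with $U$ diagonal. The starting matrices have this form, and $(U,Z)$ is nonsingular exactly when $U$ is. Linear combinations and transposition act on each component separately, while
\[
(U,Z)(\widetilde U,\widetilde Z)=(U\widetilde U,\ U\widetilde Z+Z\widetilde U),\qquad
(U,Z)^{-1}=(U^{-1},\,-U^{-1}ZU^{-1}).
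\]
So the second components are computed from $ee^\top$ by a scheme with $2k$ diagonal multipliers. The solution is $(0,X)$, where $X$ is the solution for~\eqref{hard}. Since the $x_i$ are distinct, the scheme is intrinsic for~\eqref{hard}, and Theorem~\ref{lower} applies with $m=2k$. \eop

\section{Finite methods for solving Eq.~\eqref{TS}}
The schemes constructed in this section have real scalars and multipliers that depend on $A$ and $B$ only. Each of them therefore serves for all $C$.

\subsection{Intrinsic multipliers}
We combine the formula of Jameson~\cite{Jameson} with the evaluation method of Paterson and Stockmeyer~\cite{PS}. They are joined by the product rule, as is done for Fr\'echet derivatives in~\cite{AlMohy}. Lemma~\ref{reduce} takes care of the eigenvalue $-1$, where Jameson's formula is singular.

\begin{Theorem}\label{upper}
Every uniquely solvable equation~\eqref{TS} is solved by an intrinsic scheme with at most $4\lceil\sqrt n\,\rceil+1$ products. Given the characteristic polynomial of $R$, the multipliers can be formed with $O(\sqrt n)$ further products and two inversions.
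\end{Theorem}
\textbf{Proof}. For a polynomial $f(z)$, let $\Delta(f)=f(R)K-Kf(-R^\top)$. The map $\Delta$ is linear, $\Delta(1)=0$, and $\Delta(z)=D-D^\top$ by~\eqref{lyap}. Moreover,
\begin{equation}\label{leibniz}
\Delta(fg)=f(R)\Delta(g)+\Delta(f)g(-R^\top).
\end{equation}
Let $\chi$ be the characteristic polynomial of $R$ and let $b=\lceil\sqrt n\,\rceil$. Write $\chi=\sum_{j=0}^{b-1}\chi_j\,(z^b)^j$ with $\deg\chi_j\leq b$. Forming $z^2,\dots,z^b$ and applying Horner's rule in $z^b$ produces $\chi$ with $2b-2$ multiplications of polynomials. By~\eqref{leibniz}, we obtain $\Delta(\chi)$ from $D$ with $4b-4$ products.

The Cayley--Hamilton theorem gives $\Delta(\chi)=-K\chi(-R)^\top$. By~\eqref{rsum}, $\chi(-r_j)\neq0$ whenever $r_j\neq0$, and $\chi(-R)\Pi=\chi(0)\Pi=0$. Hence $T=\chi(-R)+\Pi$ is nonsingular and $T^{-1}\chi(-R)=I-\Pi$. It follows that $K'=-\Delta(\chi)T^{-\top}$. Together with the four products of Section~2, the total is $4b+1$.

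All multipliers lie in $\mathfrak{A}$. Those in~\eqref{leibniz} arise while $\chi$ is evaluated at $R$ and at $-R^\top$ by the same method. If $\Pi\neq0$, then $\Pi=\tilde\chi(R)/\tilde\chi(0)$ with $\tilde\chi=\chi/z$, which also takes $O(\sqrt n)$ products. Only $I-M$ and $T$ are inverted. \eop

Theorems~\ref{lower} and~\ref{upper} show that the worst-case cost of an intrinsic finite method is $\Theta(\sqrt n)$. This remains true when the matrix operations that form the multipliers are counted.

\subsection{Arbitrary multipliers}
The situation changes when the multipliers may leave $\mathfrak{A}$. The Smith iteration terminates if one coefficient is nilpotent, and a companion matrix differs from a nilpotent matrix by a matrix of rank one. We remove that difference by a correction of Sherman--Morrison--Woodbury type; for such corrections in matrix equations see~\cite{KT}.

\begin{Lemma}\label{logstein}
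Let $P,Q\in\mathbb{R}^{n\times n}$ satisfy $\lambda\mu\neq1$ for all eigenvalues $\lambda$ of $P$ and $\mu$ of $Q$, and let $\ell=1+\lfloor\log_2n\rfloor$. The solution of $Y-PYQ=E$ is obtained from $E$ by a scheme with at most $18\ell+4$ products, whose multipliers depend only on $P$ and $Q$.
\end{Lemma}
\textbf{Proof}. We first reduce the number of distinct companion blocks. Let $f_1\mid f_2\mid\cdots$ be the nonconstant invariant factors of $Q$. Let $g_j$ be the last of them for which $\lfloor\log_2\deg g_j\rfloor=\lfloor\log_2\deg f_j\rfloor$. Then $f_j\mid g_j$ and $\deg g_j<2\deg f_j$, and at most $\ell$ distinct polynomials occur among the $g_j$. Let $\widehat Q=\bigoplus_jQ_j$, where $Q_j$ is the companion matrix of $g_j$. Its order $n'$ is less than $2n$.

Multiplication by $g_j/f_j$ embeds the module $\mathbb{R}[z]/(f_j)$ in $\mathbb{R}[z]/(g_j)$. Hence there is an $n\times n'$ matrix $J$, with a right inverse $J^+$, such that $QJ=J\widehat Q$. The matrices $\widehat Y=YJ$ and $\widehat E=EJ$ satisfy $\widehat Y-P\widehat Y\widehat Q=\widehat E$ and $Y=\widehat YJ^+$.

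Write $Q_j=N_j+u_jv_j^\top$ with $N_j$ nilpotent, and let $\mathcal{N}=\bigoplus_jN_j$. Since $\mathcal{N}^n=0$, the map $H\mapsto H-PH\mathcal{N}$ has the inverse $\mathcal{S}(H)=\sum_{i\geq0}P^iH\mathcal{N}^i$. This sum is computed exactly by the $\ell$ Smith steps
\[
H\leftarrow H+P^{2^l}H\mathcal{N}^{2^l},\qquad l=0,\dots,\ell-1 .
\]
Let a subscript $j$ denote the $j$th block column, and put $w_j=\widehat Y_ju_j$. Then
\begin{equation}\label{blockcol}
\widehat Y_j-P\widehat Y_jN_j=\widehat E_j+Pw_jv_j^\top .
\end{equation}
Solving for $\widehat Y_j$ and multiplying by $u_j$, we get
\[
w_j=\mathcal{S}(\widehat E)_ju_j+\sum_{i\geq0}(v_j^\top N_j^iu_j)P^{i+1}w_j .
\]
Now $1-\sum_i(v_j^\top N_j^iu_j)z^{i+1}=\det(I-zQ_j)$ is the reversed polynomial $g_j^*(z)$. The roots of $g_j$ are eigenvalues of $Q$, so $g_j^*(P)$ is nonsingular, and $w_j=g_j^*(P)^{-1}\mathcal{S}(\widehat E)_ju_j$. Substitution in~\eqref{blockcol} gives
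\begin{equation}\label{woodbury}
\widehat Y=\mathcal{S}\Bigl(\widehat E+\sum_gP\,g^*(P)^{-1}\,\mathcal{S}(\widehat E)\,\Gamma_g\Bigr).
\end{equation}
Here $g$ runs over the distinct $g_j$, and $\Gamma_g$ is block diagonal, with $j$th block $u_jv_j^\top$ if $g_j=g$ and zero otherwise.

Formula~\eqref{woodbury} takes at most $3\ell$ multiplications from the left and $3\ell$ from the right. We store an $n\times n'$ matrix as two $n\times n$ blocks, padded with zeros. A left multiplication then costs two products, and a right multiplication costs four. Forming $EJ$ and $\widehat YJ^+$ costs two products each. \eop

\begin{Theorem}\label{log}
If arbitrary multipliers are admitted, every uniquely solvable equation~\eqref{TS} is solved by a scheme with at most $18\log_2n+28$ products, whose multipliers depend only on $A$ and $B$. For~\eqref{hard} with distinct $x_i$, every scheme needs at least $\log_2n$ products.
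\end{Theorem}
\textbf{Proof}. Choose a real $c$ such that $R+cI$ is nonsingular, and set $P=(R+cI)^{-1}$ and $Q=(c(I-\Pi)-R)^\top$. Since $K'\Pi^\top=0$ and $\Pi$ commutes with $R$, \eqref{lyap} gives
\[
K'-PK'Q=P(RK'+K'R^\top)=P(D-D^\top)(I-\Pi)^\top .
\]
The product of an eigenvalue of $P$ and an eigenvalue of $Q$ is either $0$ or $(c-r_j)/(c+r_i)$ with $r_j\neq0$. By~\eqref{rsum} it is never $1$, so Lemma~\ref{logstein} applies. Adding two products for the right-hand side and the four of Section~2 gives $18\ell+10$.

For the lower bound, let $\mathcal{V}_l$ be the span of the columns of $Z_0,\dots,Z_l$ and of their transposes. Then $\dim\mathcal{V}_0=1$ and $\mathcal{V}_l\subset\mathcal{V}_{l-1}+U_l\mathcal{V}_{l-1}$. The output has rank at most $2^m$, whereas the solution has rank $n$ by~\eqref{cauchy}. \eop

\section{Smith-type iterative methods}
We now count every product $VV'$ and every division $V^{-1}V'$ as one operation, whether or not it involves $C$. An inversion is a division with $V'=I$.

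A \emph{formula of type $(s,m)$} has scalars that do not depend on the data, and consists of two stages. The first stage forms $P_1,\dots,P_s$. Each $P_j$ equals $VV'$ or $V^{-1}V'$, where $V$ and $V'$ are linear combinations of $I,A,B,P_1,\dots,P_{j-1}$ and their transposes. The second stage is a scheme~\eqref{scheme} with $m$ multipliers $U_l=V_l^{\pm1}$, where $V_l$ is a linear combination of $I,A,B,P_1,\dots,P_s$ and their transposes. The cost is $s+m$.

We say that the formula has \emph{order $N$} if every matrix by which it divides is nonsingular at $A=B=0$, and if for all real $A,B,C$ its error on the data $(tA,tB,C)$ is $O(t^{2N})$ as $t\to0$. This is the accuracy of the first $N$ terms of the series
\[
X=C+AC^\top B+AB^\top CA^\top B+\cdots .
\]
The Smith iteration in~\cite[Section~4.3]{Chiang} attains order $N$ at cost $4\log_2N+O(1)$.

\subsection{An iteration with two operations per step}
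Let $\rho(M)<1$, so that $R$ is nonsingular. Starting from $D_0=D$ and $H_0=R^{-2}$, define
\begin{subequations}\label{iter}
\begin{align}
D_{k+1}&=D_k+(I+H_k)^{-1}(D_k^\top-D_k),\\
H_{k+1}&=\tfrac14\bigl(H_k+2I+H_k^{-1}\bigr).
\end{align}
\end{subequations}
After the last step we form
\begin{equation}\label{Xk}
X_k=C+\bigl(D_k+R^{-1}(D-D_k)\bigr)B .
\end{equation}
The $H_k$ are the squares of the Newton iterates for the sign of $R^{-1}$, so~\eqref{iter} is related to the method of Roberts~\cite{Roberts}. The difference is that one division and a transposition replace his multiplications from both sides.

\begin{Theorem}\label{twoop}
If $\rho(AB^\top)<1$, then the iteration~\eqref{iter} is well defined and
\[
\limsup_{k\to\infty}\|X_k-X\|^{1/2^k}\leq\rho(AB^\top).
\]
For $k\geq1$, $X_k$ is given by a formula of type $(k+2,k+4)$ and order $2^k+1$.
\end{Theorem}
\textbf{Proof}. Let $L_k=(-M)^{2^k}$ and $R_k=(I-L_k)(I+L_k)^{-1}$, so that $R_0=R$. The matrices $R_k$ and $I+R_k^2=2(I+L_{k+1})(I+L_k)^{-2}$ are nonsingular, and
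\[
R_{k+1}=2R_k(I+R_k^2)^{-1}.
\]
Hence $H_k=R_k^{-2}$ for all $k$, and $(I+H_k)^{-1}=(I+R_k^2)^{-1}R_k^2$ exists.

Define skew-symmetric matrices by $K_0=K$ and $K_{k+1}=\frac12(K_k-R_kK_kR_k^\top)$. We claim that $D_k=S+R_kK_k$. For $k=0$ this is~\eqref{lyap}. If it holds for $k$, then
\begin{align*}
D_{k+1}-S&=R_kK_k-(I+R_k^2)^{-1}R_k^2\bigl(R_kK_k+K_kR_k^\top\bigr)\\
&=(I+R_k^2)^{-1}R_k\bigl(K_k-R_kK_kR_k^\top\bigr)=R_{k+1}K_{k+1}.
\end{align*}

In terms of $L_k$, the recursion is
\[
K_{k+1}=(I+L_k)^{-1}\bigl(L_kK_k+K_kL_k^\top\bigr)(I+L_k)^{-\top}.
\]
By induction, $K_k=G_k\Sigma_kG_k^\top$, where
\[
G_k=\prod_{l<k}(I+L_l)^{-1}=(I+M)(I-L_k)^{-1},\qquad
\Sigma_k=\sum_{i+j=2^k-1}L_0^iK(L_0^\top)^j .
\]
Replacing $D_k$ by $S$ in~\eqref{Xk} gives $X$, and $I-R^{-1}=2M(I+M)^{-1}$. Therefore
\[
X_k-X=(I-R^{-1})R_kK_kB=2M(I+L_k)^{-1}\Sigma_kG_k^\top B .
\]
Since $L_k\to0$ and $\|M^i\|=O(r^i)$ for every $r>\rho(M)$, the convergence rate follows. On the data $(tA,tB,C)$ the factors $M$, $K$ and $B$ are $O(t^2)$, $O(t)$ and $O(t)$, so the error is $O(t^{2(2^k+1)})$. No division breaks down at $A=B=0$.

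The first stage forms $M$, $R^{-1}=(I+M)^{-1}(I-M)$, $H_0$, and $H_1,\dots,H_{k-1}$, with one operation each. The second stage uses two operations for $D$, one for each of $D_1,\dots,D_k$, and two for~\eqref{Xk}. \eop

\subsection{Optimality}
We bound the second stage by a rank argument, and the first by the degree method of Strassen~\cite{Strassen}. Two classical facts are needed.
\begin{itemize}
\item[(a)] Rouch\'e's theorem for holomorphic maps~\cite{Lloyd}. Let $F$ and $G$ be holomorphic maps into $\mathbb{C}^2$, defined near a closed bidisc, with $\|G\|_\infty<\|F\|_\infty$ at each boundary point. Then $F$ and $F+G$ have the same finite number of zeros inside, counted with multiplicity.
\item[(b)] B\'ezout's inequality~\cite[Example~12.3.1]{Fulton}. A system of $r$ polynomial equations in $\mathbb{C}^r$, of degrees at most $d_1,\dots,d_r$, has at most $d_1\cdots d_r$ isolated solutions.
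\end{itemize}

\begin{Theorem}\label{optimal}
If a formula of type $(s,m)$ has order $N\geq2$ on $n\times n$ data for some $n\geq4$, then
\[
2^m\geq N\qquad\text{and}\qquad 2^sm\geq N-1 .
\]
Consequently, for $n\geq4$ and $k\geq1$, the least cost of a formula of order $2^k+1$ lies between $2k+1-\log_2(k+1)$ and $2k+6$.
\end{Theorem}
\textbf{Proof}. By padding with a zero block we may assume $n=4$. The error is linear in $C$ and analytic in $(A,B)$ near zero. Its Taylor terms of degree less than $2N$ vanish for real data, and so they also vanish for complex data.

For $\xi=(x,x')\in\mathbb{C}^2$ put $\xi^*=(x',x)$ and
\[
\Lambda(\xi)=\frac{x+x'}2\,I_2+\frac{x-x'}{2\mathrm{i}}\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The map $\Lambda$ is a homomorphism of the algebra $\mathbb{C}^2$ with componentwise operations. It satisfies $\Lambda(\xi)^\top=\Lambda(\xi^*)$ and $\Lambda(\xi)\nu=x\nu$, with $\nu$ as in~\eqref{nu}. For a second point $\eta=(y,y')$, take
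\[
A=\Lambda(\xi)\oplus\Lambda(\eta),\qquad B=A^\top,\qquad C=\begin{bmatrix}0&\nu\\ \nu&0\end{bmatrix}.
\]
The solution is $X=C/(1-xy)$.

Every matrix of the first stage, and every multiplier, has the form
\[
\Lambda\bigl(f(\xi),f(\xi^*)\bigr)\oplus\Lambda\bigl(f(\eta),f(\eta^*)\bigr)
\]
for a scalar rational function $f$ that is analytic at zero. We call $f$ its symbol. Let $u=(u_1,\dots,u_m)$ be the symbols of the multipliers. As in Lemma~\ref{kernel}, the two off-diagonal blocks of $Z_l$ are $\phi_l(u(\xi),u(\eta))\nu$ and $\phi_l(u(\eta),u(\xi))\nu$. Thus
\[
\Phi(u(\xi),u(\eta))=\sum_{j<N}x^jy^j+(\text{terms of total degree at least }2N).
\]
Expand in $\eta$, and let $g_j(\xi)$ be the coefficient of the monomial $y^j$. For $j<N$ we have $g_j(\xi)=x^j+O(\|\xi\|^{N+1})$, so $g_0,\dots,g_{N-1}$ are linearly independent. By Lemma~\ref{kernel} they lie in the span of the $2^m$ products $\prod_{l\in\mathcal{I}}u_l(\xi)$, $\mathcal{I}\subset\{1,\dots,m\}$. Hence $2^m\geq N$.

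Next let $g=g_{N-1}$ and $\Theta(\xi)=(g(\xi),g(\xi^*))$. Choose a closed bidisc about zero, of radius $\delta$, on which no divisor in the formula vanishes and
\[
\bigl\|\Theta(\xi)-(x^{N-1},x'^{\,N-1})\bigr\|_\infty\leq\tfrac12\delta^{N-1}.
\]
By Sard's theorem $\Theta$ has a regular value $w$ with $\|w\|_\infty<\frac12\delta^{N-1}$. By~(a), the equation $\Theta(\xi)=w$ has exactly $(N-1)^2$ distinct solutions in the bidisc.

We write this equation as a polynomial system. Its $2s+2$ unknowns are $x$, $x'$, and the values at $\xi$ and at $\xi^*$ of the symbols of $P_1,\dots,P_s$. Each relation $P_j=VV'$ or $VP_j=V'$ gives two equations of degree at most two. The symbol $v_l$ of $V_l$ is an affine function of the unknowns. Multiply $g(\xi)-w_1$ by all $v_l(\xi)$ for which $U_l=V_l^{-1}$. The result is a linear combination of products of at most $m$ of the $v_l(\xi)$, so it gives an equation of degree at most $m$. We treat $g(\xi^*)-w_2$ in the same way.

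Each of the $(N-1)^2$ points found above gives a solution of this system. Near such a solution the divisors are nonzero. The first $2s$ equations then determine the other unknowns from $\xi$, and the last two reduce to $\Theta(\xi)=w$. So these solutions are isolated, and~(b) gives $(N-1)^2\leq4^sm^2$.

For $N=2^k+1$ we obtain $m\geq k+1$ and $s+m\geq k+m-\log_2m$. The function $m-\log_2m$ is nondecreasing on the positive integers, which gives the stated lower bound. The upper bound is Theorem~\ref{twoop}. \eop

\begin{Remark}
The iteration~\eqref{iter} uses divisions, and we have not determined the best constant for formulas that use products only. We also make no claim about rounding errors. Forming $H_0=R^{-2}$ may square a condition number, and the methods of Section~4 rely on characteristic polynomials and invariant factors.
\end{Remark}

\section{Conclusion}
For methods that act linearly on $C$ with multipliers from the algebra of the coefficients, finite termination on Eq.~\eqref{TS} takes $\Theta(\sqrt n)$ matrix products in the worst case. No choice of step lengths, shifts or matrix functions improves this order, while precomputed multipliers from outside the algebra reduce it to $\Theta(\log n)$. For the formulas of Section~5, order $N$ costs $2\log_2N+O(\log\log N)$ products and divisions, which is asymptotically half the count of the Smith iteration. Two questions remain open: the exact constant in front of $\sqrt n$, and whether Corollary~\ref{nonlinear} has a counterpart with real data.

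\end{document}
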